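# Prefixed working sets with a complexity bound independent of the equality constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the proximal decomposition algorithm of Lucidi, Palagi, Risi and Sciandrone for minimization under box constraints and one equation $a'x=b$. Its limit points are stationary for any prefixed sequence of working sets that visits all pairs of variables at bounded intervals. We determine when this result can be strengthened to an iteration bound independent of $a$. For $n\ge3$, a positive proximal parameter, and objectives bounded below with bounded Lipschitz gradient, such a bound holds from every starting position in the sequence if and only if the sequence wins a simple pursuit game in bounded time. Otherwise, strongly convex problems of fixed dimension and bounded condition number require $\Omega(\chi)$ iterations to reach a fixed accuracy, where $\chi=\max|a_i|/\min|a_i|$. The lexicographic order of the pairs wins the game. Every round-robin order for even $n$ loses it, and so do all but a fraction $e^{-\Omega(n^2)}$ of the cyclic orders. We also prove a general $O(\chi^2)$ bound and show that a convex quadratic program in six variables attains it.

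**Keywords** Decomposition methods · Cyclic working sets · Iteration complexity · Lower bounds · Pursuit and evasion

## 1 Introduction

We are concerned with the problem

$$\min\ f(x)\quad\text{subject to}\quad a'x=b,\quad l\le x\le u,\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable, all $a_i$ are nonzero, and the bounds $l<u$ may be infinite.

Lucidi, Palagi, Risi and Sciandrone [8] proposed the following decomposition algorithm model (DAM). Given a feasible $x^k$ and a working set $W^k\subseteq\{1,\dots,n\}$, consider the subproblem

$$\min\ f(x)+\tau\|x-x^k\|^2\quad\text{subject to}\quad a'x=b,\quad l\le x\le u,\quad x_i=x_i^k\ \ (i\notin W^k).\tag{2}$$

The next iterate is any stationary point of (2) such that

$$f(x^{k+1})+\tau\|x^{k+1}-x^k\|^2\le f(x^k).\tag{3}$$

The attraction of DAM is that the working sets can be fixed in advance. If $\tau>0$ and every pair of indices shares a working set at bounded intervals, then every limit point is stationary [8, Proposition 6]. That result is asymptotic, and it treats all orders of the working sets and all vectors $a$ alike.

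Rates are known for other selection rules. Tseng and Yun [13] and Ramesh et al. [12] analyze greedy rules. For random pairs, Patrascu and Necoara [11] obtain a rate for nonconvex $f$ whose constants do not involve $a$. Cristofari [3] and Lee and Yun [7] treat an almost cyclic rule in which one index is chosen from the current iterate. They first rescale $a$ to the vector of ones, so their constants are those of the rescaled problem.

The closest lower bounds known to us concern problems without the equality constraint. Sun and Ye [14] show that cyclic coordinate descent can be slower than its random version by a factor of order $n^2$. Gladin and Ibodova [6] give slow box-constrained examples with a singular Hessian and a vanishing initial gap.

We show that the equality constraint creates a different obstruction, which is unbounded even when the dimension, the condition number and the accuracy are fixed. It is measured by

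$$\chi=\max_i|a_i|\,/\min_i|a_i|,$$

the circuit imbalance of the constraint (see [4]). Two variables with large coefficients can exchange a large share of $b$ through a very short step, which the proximal term hardly penalizes. That share can then circulate and avoid the variable that ought to receive it, although all pairs are visited.

Our main result (Proposition 6) says that this is the only obstruction. For $\tau>0$ and $n\ge3$, and under the bounds on $f$ stated in Sect. 2, DAM has a complexity bound independent of $a$ exactly when the working sets rule out such circulation. The criterion separates the two concrete proposals in [8]. The lexicographic order used in its experiments satisfies the criterion, and its example with six variables does not. No sequence of partitions into two or more equal blocks satisfies it, although such sequences are natural candidates for the parallel version suggested in [8].

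Two tools are borrowed. The sets $C_k$ below are the contaminated sets of graph searching [10]. Prescribing gradients through a maximum of affine functions is a standard device, found for instance in [1]. The influence of the order of the pairs is also a classical theme for Jacobi's eigenvalue method [5, 9], from which we take the modulus order.

Section 2 defines the pursuit game and decides it for several orders. Section 3 proves the upper bounds, the lower bound and the characterization. Section 4 gives two explicit quadratic programs.

## 2 Notation and preliminary results

Let $\mathcal F$ be the feasible set of (1), let $e_i$ be the $i$th unit vector, and put $N=n(n-1)/2$. Changing the sign of a variable does not affect DAM, so we assume $a>0$. The *price* of index $i$ at step $k$ is

$$\pi_i^k=\big[(\nabla f(x^{k+1}))_i+2\tau(x_i^{k+1}-x_i^k)\big]/a_i .$$

By the KKT conditions (see [8, Proposition 2]), a feasible point $x^{k+1}$ of (2) is stationary if and only if

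$$\pi_i^k\le\pi_j^k\quad\text{for all } i,j\in W^k\text{ with }x_i^{k+1}>l_i\text{ and }x_j^{k+1}<u_j.\tag{4}$$

We say that a problem with starting point $x^0$ *has constants* $(L,G,\Delta)$ if $\nabla f$ is $L$-Lipschitz on $\mathcal F$, $\|\nabla f\|_\infty\le G$ on $\mathcal F$, and $f(x^0)-\inf_{\mathcal F}f\le\Delta$. We use a standard criticality measure (see [2, Chap. 12]):

$$\psi(x)=\max\{-\nabla f(x)'d:\ x+d\in\mathcal F,\ \|d\|_1\le1\},\qquad k_\varepsilon=\min\{k:\psi(x^k)\le\varepsilon\}.$$

The function $\psi$ vanishes exactly at the stationary points. If $f$ is convex and $\mathcal F$ has $\ell_1$-diameter at most $D$, with $D\ge1$, then $f(x)-\min_{\mathcal F}f\le D\psi(x)$.

A *schedule* is a prefixed sequence $\{W^k\}$ with $2\le|W^k|\le q$. A *window* is a finite run of consecutive working sets. A *cyclic order* is a schedule that repeats a list in which each of the $N$ pairs appears once, and one pass through the list is a *sweep*. The convergence theorem of [8] applies under the following condition.

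**Covering condition** There is an $M$ such that, in every window of length $M$, every pair of indices lies in some working set.

Now fix an index $j$ and a window $W^r,\dots,W^{r+H-1}$. An *evader from $j$* is a sequence $w_r,\dots,w_{r+H}$ of indices different from $j$ such that, at each step $k$ of the window,

- $W^k$ does not contain both $w_k$ and $j$;
- either $w_{k+1}=w_k$, or both $w_k$ and $w_{k+1}$ belong to $W^k$.

The positions that an evader can reach at time $k$ form a set $C_k$, given by $C_r=\{1,\dots,n\}\setminus\{j\}$ and

$$C_{k+1}=\begin{cases}C_k\setminus W^k&\text{if }j\in W^k,\\ C_k\cup W^k&\text{if }j\notin W^k\text{ and }C_k\cap W^k\ne\emptyset,\\ C_k&\text{otherwise.}\end{cases}\tag{5}$$

The window *captures for $j$* if it has no evader, that is, if $C_{r+H}=\emptyset$. Any window containing it then also captures for $j$.

**Capture condition** There is an $H$ such that every window of length $H$ captures for every $j$.

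Since an evader may stand still, the capture condition implies the covering condition with $M=H$. The next three propositions are proved in the Appendix.

**Proposition 1** *A schedule of period $P$ either satisfies the capture condition with $H=nP$, or has an evader from some $j$ that starts at time $0$ and survives forever. The first case holds if and only if the first $(n-1)P$ working sets capture for every $j$.*

**Proposition 2** *The capture condition holds for:*

(i) *the lexicographic order $(1,2),\dots,(1,n),(2,3),\dots,(n-1,n)$, with $H=3N$;*

(ii) *the modulus order, which lists for $r=0,\dots,n-1$ the pairs $(i,h)$ with $i+h\equiv r\pmod n$, with $H=2N$.*

**Proposition 3** *The capture condition fails for:*

(i) *every schedule made of consecutive rounds, each listing the blocks of a partition of $\{1,\dots,n\}$ into sets of a fixed size $q$, with $2\le q<n$;*

(ii) *the periodic schedule $\{1,2,3\},\{1,4,5\},\{1,5,6\},\{2,4,6\},\{2,3,5\},\{3,4,6\}$ of [8, Sect. 3];*

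(iii) *all but a fraction at most $(14/15)^{N/36}$ of the cyclic orders, for $n\ge4$.*

Thus, for even $n\ge4$, a cyclic order arranged in $n-1$ rounds of disjoint pairs (a round-robin order) never captures. The modulus order captures with one more round.

## 3 The complexity of DAM

**Upper bounds** We first bound the criticality measure by the length of the path travelled in one window.

**Lemma 1** *Let the problem have constants $(L,G,\Delta)$, let $x^0,\dots,x^H$ be generated by DAM, and put $R=\sum_{k<H}\|x^{k+1}-x^k\|_1$.*

(i) *If every pair lies in one of $W^0,\dots,W^{H-1}$, then $\psi(x^0)\le(L+2\tau+(1+\chi)G)R$.*

(ii) *If this window captures for every $j$, then $\psi(x^0)\le(L+2\tau+3G)R$.*

*Proof* Put $c=\nabla f(x^0)$, $R_i=\sum_{k<H}|x_i^{k+1}-x_i^k|$ and $E=(L+2\tau)R$. Then

$$(c_i-E)/a_i\le\pi_i^k\le(c_i+E)/a_i\qquad(0\le k<H).\tag{6}$$

Let $I$ be the set of indices with $x_i^k>l_i$ for all $k\le H$, and let $J$ be the set of those with $x_i^k<u_i$ for all $k\le H$. Every pair shares a working set, so (4) and (6) give

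$$\lambda^-:=\max_{i\in I}\frac{c_i-E}{a_i}\ \le\ \lambda^+:=\min_{j\in J}\frac{c_j+E}{a_j},$$

where $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. Let $\lambda$ be the point of $[\lambda^-,\lambda^+]$ nearest to zero. Replacing $x$ by $-x$ if necessary, we may assume $\lambda\le0$.

Put $r=c-\lambda a$, $A=\{i:r_i>E\}$ and $B=\{i:r_i<-E\}$. An index $i\in A$ is not in $I$, so $x_i^0-l_i\le R_i$, and it satisfies $r_i\le G+|\lambda|a_i$. An index $i\in B$ is not in $J$, so $u_i-x_i^0\le R_i$, and it satisfies $|r_i|\le G$. Since $c'd=r'd$ whenever $a'd=0$, we obtain

$$\psi(x^0)\le E+GR+|\lambda|S,\qquad S=\sum_{i\in A}a_i(x_i^0-l_i).\tag{7}$$

If $\lambda=0$, both claims follow. Otherwise $\lambda=\lambda^+=(c_j+E)/a_j$ for some $j\in J$. Then $j\notin A$ and $|\lambda|a_j+E=-c_j\le G$. Hence $|\lambda|a_i\le\chi G$ for all $i$, and (7) gives (i).

For (ii), let $C_k$ be the sets (5) for this $j$. Put $y_i^k=a_i(x_i^k-l_i)\ge0$ for $i\in A$, and $S_k=\sum_{i\in A\cap C_k}y_i^k$. Then $S_0=S$ and $S_H=0$. We claim that

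$$S_k-S_{k+1}\le\Big|\sum_{i\in A}(y_i^k-y_i^{k+1})\Big|.\tag{8}$$

Suppose first that $j\in W^k$. Each $i\in A\cap W^k$ has $\pi_i^k>\lambda\ge\pi_j^k$ by (6), so $y_i^{k+1}=0$ by (4). The right side of (8) is therefore $\sum_{A\cap W^k}y_i^k$, which is at least the left side. In the second case of (5),

$$S_k-S_{k+1}=\sum_{A\cap C_k\cap W^k}y_i^k-\sum_{A\cap W^k}y_i^{k+1}\le\sum_{A\cap W^k}(y_i^k-y_i^{k+1}).$$

In the third case $S_{k+1}=S_k$. This proves (8).

By the equality constraint, the right side of (8) is at most $\sum_{h\notin A}a_h|x_h^{k+1}-x_h^k|$. Summing over $k$ gives $S\le\sum_{h\notin A}a_hR_h$. For $h\notin A$ we have $|\lambda|a_h=r_h-c_h\le E+G\le2G$. Thus $|\lambda|S\le2GR$, and (7) gives (ii). □

**Proposition 4** *Let $\tau>0$, and let the problem have constants $(L,G,\Delta)$. Under the covering condition,*

$$k_\varepsilon\le qM^2\,\frac{(L+2\tau+(1+\chi)G)^2\,\Delta}{\tau\varepsilon^2}.\tag{9}$$

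*Under the capture condition,*

$$k_\varepsilon\le qH^2\,\frac{(L+2\tau+3G)^2\,\Delta}{\tau\varepsilon^2}.\tag{10}$$

*Proof* Cut the schedule into windows of length $H$. By (3) and the Cauchy–Schwarz inequality, a window with path length $R$ decreases $f$ by at least $\tau R^2/(qH)$. If $\psi>\varepsilon$ at its first point, then $R>\varepsilon/(L+2\tau+3G)$ by Lemma 1(ii). The total decrease is at most $\Delta$, which bounds the number of such windows and gives (10). The same argument with Lemma 1(i) gives (9). □

**Lower bound** We now show that every evader can be realized by a strongly convex problem.

Suppose that $W^0,\dots,W^{T-1}$ do not capture for some index, which we take to be $n$. Choose an evader backwards, starting from any $w_T\in C_T$. If $w_{k+1}\in C_k$, put $w_k=w_{k+1}$. Otherwise the second case of (5) holds, and we take any $w_k\in C_k\cap W^k$. Then

$$w_k\in C_k,\qquad\{w_k,n\}\not\subseteq W^k,\qquad w_{k+1}\ne w_k\ \Longrightarrow\ w_k,w_{k+1}\in W^k\text{ and }w_{k+1}\notin C_k.\tag{11}$$

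The indices $1,\dots,n-1$ will have coefficient $\chi$, and we call $y_i=\chi x_i$ the *content* of $i$. The plan is to keep nearly all the content at $w_k$. A descent method cannot move it around a cycle under a fixed function of $y$. We therefore let a small amount $\delta$ reach $x_n$ from time to time, and use the change in $x_n$ to switch to another function of $y$.

Let $Y=\{y\in\mathbb R^{n-1}:y\ge0,\ \sum_iy_i\le1\}$. For a strongly convex $\Phi$, define the *reduced iteration* on $Y$ as follows.

- If $n\in W^k$, the components in $W^k\setminus\{n\}$ are set to zero. We say that the step *releases* their sum.
- If $n\notin W^k$, then $y^{k+1}$ minimizes $\Phi(y)+\tau\|y-y^k\|^2$ over the $y\ge0$ that agree with $y^k$ outside $W^k$ and have the same sum as $y^k$.

**Lemma 2** *Let $\tau\ge0$ and $\rho=1/(24n)$. There is a constant $\Gamma_0=\Gamma_0(n,\tau)$ with the following property. Let $0<\delta\le\rho/T$ and $0\le k_0<T$, and let $y^{k_0}\in Y$ satisfy*

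$$y^k_{w_k}\ge1-k\delta\tag{12}$$

*at $k=k_0$. Then there are an integer $k_1\in(k_0,T]$ and a $C^\infty$ function $\Phi$ such that:*

(i) *$\frac12I\preceq\nabla^2\Phi\preceq\Gamma_0I$, $|\Phi|\le\Gamma_0$ and $\|\nabla\Phi\|\le\Gamma_0$ on $Y$;*

(ii) *the reduced iteration satisfies (12) at $k=k_1$;*

(iii) *either $k_1=T$, or step $k_1-1$ releases at least $\delta$.*

*Proof* *Step 1: the route.* Call step $k$ *active* if $w_k\in W^k$. An active step does not contain $n$. Let $Z_k$ consist of $w_{k_0}$ and all members of the active working sets at steps $k_0,\dots,k-1$. Let $t$ be the first step in $[k_0,T)$ with $n\in W^t$ and $W^t\cap Z_t\ne\emptyset$. If there is none, put $t=T$.

By induction on (5), $w_k\in Z_k\subseteq C_k$ for $k_0\le k\le t$. By (11), the evader therefore moves only to indices outside $Z_k$ during this interval. Its successive positions $v_0,\dots,v_m$ up to time $t$ are thus distinct. Write $w_k=v_{p(k)}$, and call $v_p$ *future at time $k$* if $p>p(k)$. Since the members of an active working set join $Z_{k+1}$,

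$$\text{an active step }k<t\text{ contains no index that is future at time }k+1.\tag{13}$$

If $t<T$, choose $h\in W^t\cap Z_t$, and note that $h\ne w_t$. Some active step in $[k_0,t)$ contains $h$. This holds also when $h=w_{k_0}$, because the evader has left $h$. Let $s$ be the last such step, and put $i=p(s+1)$ and $v=v_i$. Then $h\notin\{v_i,\dots,v_m\}$, since otherwise the evader would leave $h$ at an active step after $s$.

Call an active step $k\in[k_0,t)$ *special* if $h\in W^k$ and $w_{k+1}=v$. Let $s_1$ be the first special step. Then $w_k=v$ for $s_1<k\le s+1$, so every active step in $(s_1,t)$ that contains $h$ is special.

If $t=T$, there is no $h$ and no special step, and all terms involving $h$ below are omitted.

*Step 2: the function.* Put $K=2+4\tau/\rho$ and $B=8(K+1+4\tau)$. Take a parameter $\alpha\in[-(K+4\tau)\delta,\,B/4]$, and note that $\alpha\ge-B/8$. For $p=0,\dots,m$ define $g^p\in\mathbb R^{n-1}$ by

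$$g_r^p=\begin{cases}-pB&\text{if }r=v_p,\\-(p'+\frac12)B&\text{if }r=v_{p'},\ p'>p,\\-pB+\alpha&\text{if }r=h,\ p=i,\\-pB+B/4&\text{if }r=h\notin\{v_p,\dots,v_m\},\ p\ne i,\\-pB+B/2&\text{otherwise.}\end{cases}$$

All entries have modulus at most $nB$, and $g^{p'}_{v_p}\le g^p_{v_p}-B/2$ for $p'\ne p$. Hence the convex function $\max_p(g^p)'y$ equals $(g^p)'y$ whenever $\|y-e_{v_p}\|_1\le1/(4n)=6\rho$.

Convolve this function with a fixed smooth even probability density supported in the $\ell_1$-ball of radius $\rho$. Let $\Phi$ be the result plus

$$Q(y)=\tfrac12\|y\|^2+y_hy_v+\tfrac K2y_h^2 .$$

Since $K\ge2$, we have $\nabla^2Q\succeq\frac12I$. So (i) holds with a constant depending only on $n$ and $\tau$.

If $y\in Y$ and $y_{v_p}\ge1-2\rho$, then $\|y-e_{v_p}\|_1\le4\rho$, so $\nabla\Phi(y)=g^p+\nabla Q(y)$. At such a point the prices $\pi_r=(\nabla\Phi(y))_r+2\tau(y_r-y_r^k)$ satisfy

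$$\pi_r-g_r^p\in[-2\tau,\ K+1+2\tau],\quad\text{an interval of length }B/8.\tag{14}$$

*Step 3: single steps.* Let $k_0\le k<t$ and $n\notin W^k$. A feasible point solves the subproblem of step $k$ if every index of $W^k$ with positive content has the lowest price in $W^k$. Apply (14) with $p=p(k+1)$. We obtain the following descriptions of $y^{k+1}$, each valid provided that the point described has $y_{w_{k+1}}\ge1-2\rho$.

(a) *Active, not special.* All the content of $W^k$ moves to $w_{k+1}$. Indeed, by (13), the other entries of $g^p$ in $W^k$ are larger by at least $B/4$.

(b) *Not active.* The content of $w_k$ is unchanged. If $W^k$ contains future indices, all its content moves to the last of them on the route. If it contains $h$ and no future index, all its content moves to $h$. In both cases the entry of the receiving index is smaller than the others by at least $B/4$.

(c) *Special.* Put $\sigma=\sum_{r\in W^k\setminus\{v\}}y_r^k$ and

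$$\xi=\max\Big\{0,\ \frac{2\tau(y_h^k+\sigma)-\alpha}{K+4\tau}\Big\}\le\rho\sigma+\delta.\tag{15}$$

Then $y_h^{k+1}=\xi$, $y_v^{k+1}=y_v^k+\sigma-\xi$, and the other members of $W^k$ are emptied. Indeed, at this point
$$\pi_h-\pi_v=\alpha+(K+4\tau)\xi-2\tau(y_h^k+\sigma),$$
which is nonnegative and vanishes if $\xi>0$. The remaining prices exceed $\pi_v$ by (13) and (14).

We now check the proviso. Steps containing $n$ change neither $w_k$ nor its content, so the evader's content can decrease only at special steps. By (15), the loss is at most $\delta$ if $w_k=v$. It is at most $\rho+\delta$ if $w_k\ne v$, which can occur only for $k=s_1$. By induction, (12) holds for $k_0\le k\le s_1$, and
$$y^k_{w_k}\ge1-k\delta-\rho\ge1-2\rho\qquad(k_0\le k\le t).$$
So (a)–(c) hold for every admissible $\alpha$.

If $t=T$, there is no loss, and we take $k_1=T$. From now on assume $t<T$.

*Step 4: the choice of $\alpha$.* Let $t'$ be the first step after $s_1$ that contains $h$ together with either $n$ or an index future at that time. Then $t'\le t$. Step $t'$ is not active. Otherwise it would not contain $n$ and would be special, with $w_{t'}=w_{t'+1}=v$, contradicting (13).

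Let $s'$ be the last special step before $t'$. None of these times depends on $\alpha$. Each step is either a linear map or the unique minimizer of a continuously varying function over a continuously varying simplex. Hence $y_h^{s'+1}$ is continuous in $\alpha$. By (15), it is at least $\delta$ at the left endpoint of the parameter interval and zero at the right endpoint. Fix $\alpha$ so that $y_h^{s'+1}=\delta$.

After step $s_1$ we have $y_h+y_v\ge1-s_1\delta$. This sum does not decrease at the steps in $(s_1,s']$. Those containing $n$ contain neither $h$ nor $v$, and the others are covered by (a)–(c) and the definition of $t'$. Hence (12) holds at $k=s'+1$. Each later step loses at most $\delta$, and step $t$ loses nothing, so

$$\text{(12) holds for }s'<k\le t+1.\tag{16}$$

A step in $(s',t')$ that contains $h$ is not active and contains neither $n$ nor a future index. By (b), $y_h^{t'}\ge\delta$.

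*Step 5: the release.* If $n\in W^{t'}$, then step $t'$ releases at least $\delta$. Otherwise, since $h\in Z_{t'}\subseteq C_{t'}$, (b) and (5) show that the following holds at $k=t'+1$:

$$\text{some }r\in C_k\text{ is future at time }k\text{ and has }y_r^k\ge\delta.\tag{17}$$

Suppose that (17) holds at time $k$. Then $k<t$, because no index is future at time $t$. If $r\notin W^k$, then (17) holds at $k+1$.

If $r\in W^k$, step $k$ is not active. Otherwise (13) would force $r=w_{k+1}\ne w_k$, which (11) excludes because $r\in C_k$. So either $n\in W^k$ and the step releases at least $\delta$, or (b) and (5) give (17) at $k+1$.

It follows that some step $k\in[t',t]$ releases at least $\delta$. Take $k_1=k+1$ and use (16). □

**Proposition 5** *For $n\ge3$ and $\tau\ge0$ there is a constant $\Gamma=\Gamma(n,\tau)$ with the following property. Suppose that $W^0,\dots,W^{T-1}$, with $T\ge1$, do not capture for $j$, and let $\chi\ge\Gamma T$. Put $a_j=1$, $a_i=\chi$ for $i\ne j$, and $\mathcal F=\{x\ge0:a'x=1\}$. Then there are a $C^\infty$ function $f$ and a starting point, with constants $(\Gamma,\Gamma,\Gamma)$ and with $\nabla^2f\succeq\frac14I$ on $\mathcal F$, for which the uniquely determined iterates of DAM satisfy*

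$$f(x^k)-\min_{\mathcal F}f\ge2\quad\text{and}\quad\psi(x^k)\ge1\qquad(0\le k\le T).$$

*Proof* Take $j=n$ and $\delta=\Gamma_1/\chi$, where $\Gamma_1=\Gamma_1(n,\tau)$ is fixed below. We require $\Gamma\ge\Gamma_1/\rho$, so that $\delta\le\rho/T$.

Start from $y^0=e_{w_0}$ and apply Lemma 2 repeatedly. This gives times $0=k_0<\dots<k_P=T$, functions $\Phi_1,\dots,\Phi_P$, and points $y^0,\dots,y^T$, where $\Phi_p$ governs the steps in $[k_{p-1},k_p)$. The numbers $z^k=1-\sum_iy_i^k$ are nondecreasing, and $z^T\le\rho$ by (12).

For $p<P$ put $\zeta_p=z^{k_p-1}$. Then $z^{k_p}\ge\zeta_p+\delta$, so the intervals $(\zeta_p,\zeta_p+\delta)$ are disjoint. Fix a smooth $\beta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

$$\Psi(y,z)=\Phi_1(y)+\sum_{p<P}\beta\Big(\frac{z-\zeta_p}{\delta}\Big)\big(\Phi_{p+1}(y)-\Phi_p(y)\big),$$

$$f(x)=\tfrac12x_n^2-(6+2\tau)x_n+\chi^{-2}\,\Psi(\chi x_1,\dots,\chi x_{n-1},x_n).\tag{18}$$

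For each $z$, the function $\Psi(\cdot,z)$ is a convex combination of at most two of the $\Phi_p$. Moreover, $\Psi(\cdot,z^k)=\Phi_p$ for $k_{p-1}\le k<k_p$.

On $\mathcal F$, the Hessian of $f$ is $\operatorname{diag}(\nabla_y^2\Psi,1)$ plus a symmetric matrix whose nonzero blocks are

$$\chi^{-1}\partial_z\nabla_y\Psi=O(\Gamma_0/\Gamma_1),\qquad\chi^{-2}\partial_z^2\Psi=O(\Gamma_0/\Gamma_1^2).$$

The implied constants depend only on $\beta$. Fix $\Gamma_1$ so that this matrix has norm at most $1/4$. Then $\frac14I\preceq\nabla^2f\preceq(\Gamma_0+2)I$ on $\mathcal F$.

The last term of (18) and its gradient are $O(1/\chi)$ on $\mathcal F$, with constants depending only on $n$ and $\tau$. Take $\Gamma\ge1+4\tau$ so large that both are at most $1/4$ in norm and that the problem has constants $(\Gamma,\Gamma,\Gamma)$.

We claim that DAM generates the points $x^k=(y^k/\chi,z^k)$. If $n\notin W^k$, subproblem (2) multiplied by $\chi^2$ is, up to an additive constant, the subproblem of the reduced iteration. If $n\in W^k$, the prices at the claimed point satisfy

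$$\pi_n^k\le1-(6+2\tau)+\tfrac14+2\tau<-4,\qquad\pi_i^k\ge-\big(\tfrac14+2\tau/\chi\big)/\chi\ge-1\quad(i\ne n).$$

All members of $W^k$ other than $n$ are at their lower bounds, so (4) holds. By strong convexity the stationary point of (2) is unique, and it satisfies (3). This proves the claim.

Finally, $f(x^k)-f(e_n)\ge5(1-z^k)-\frac12\ge2$. The step $d=(e_n-x^k)/2$ is feasible and has $\|d\|_1\le1$. By convexity $-\nabla f(x^k)'d\ge1$. □

**The characterization** We can now state the main result. A *shift* of a schedule is a schedule $\{W^{r+k}\}_{k\ge0}$ with $r\ge0$.

**Proposition 6** *Let $n\ge3$ and $\tau>0$. For any schedule, the following are equivalent.*

(i) *The capture condition holds.*

(ii) *For all $L,G,\Delta,\varepsilon>0$, the number $k_\varepsilon$ is bounded uniformly over all shifts of the schedule and all problems (1) with constants $(L,G,\Delta)$.*

*If (i) fails, then for all large $\chi$ some shift requires $\Omega(\chi)$ iterations to reach $\psi<1$ on a strongly convex problem. The constants of that problem, its condition number and the constant in $\Omega$ are bounded in terms of $n$ and $\tau$. For a periodic schedule, all these statements hold without shifts.*

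*Proof* By (10), (i) implies (ii). If (i) fails, then for every $T$ some window of length $T$ fails to capture for some $j$. Apply Proposition 5 to such a window with $T=\lfloor\chi/\Gamma\rfloor$. This gives the lower bound and shows that (ii) fails. For a periodic schedule, Proposition 1 lets us take the window at time $0$. □

## 4 Two quadratic programs

The function (18) is not quadratic, because it must follow an arbitrary evader. For suitable cyclic orders a quadratic objective suffices.

In both examples below, the content circulates through the indices $1\to2\to3\to1$. The variable $x_4$ is filled and emptied once per sweep, and this raises and lowers the price of index 3. Each subproblem is strictly convex. By (4), a proposed transfer is therefore the DAM step if the two prices are equal. It is also the DAM step if the donor's price is larger and either the donor is empty or the receiver is full.

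**A Hessian close to the identity** Let $\tau\ge0$, $0<\eta<1$ and $\chi\ge6(1+4\tau)^2/\eta$. Put $\gamma=(1+4\tau)/\chi$ and $\delta=3\gamma/\eta$, so that $(1+4\tau)\delta\le\frac12$. Consider

$$\begin{aligned}\min\ \ &\tfrac12\|x\|^2+\eta x_3x_4+2\gamma x_1+\gamma x_2-2x_4-4x_5\\ &\chi(x_1+x_2+x_3)+x_4+x_5=1,\quad x\ge0,\quad x_4\le\delta,\end{aligned}\tag{19}$$

with $x^0=e_1/\chi$ and the cyclic order

$$(1,2),(2,3),(1,4),(2,4),(3,4),(1,5),(1,3),(2,5),(3,5),(4,5).\tag{20}$$

The eigenvalues of the Hessian lie in $[1-\eta,1+\eta]$, and the problem has constants $(2,4,4)$.

**Proposition 7** *The solution of (19) is $e_5$. During the first $\lfloor\eta\chi/(6+24\tau)\rfloor$ sweeps of (20), the iterates satisfy $\|x^k-e_5\|\ge\frac12$ and $f(x^k)-f(e_5)\ge\frac12$.*

*Proof* We have $\nabla f(e_5)=(2\gamma,\gamma,0,-2,-3)'$. For feasible $x$, convexity gives
$$f(x)-f(e_5)\ge(\nabla f(e_5)+3a)'(x-e_5)\ge1-x_5 .$$
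So $e_5$ is the solution, and it suffices to show that $x_5\le\frac12$.

Suppose that a sweep starts at $(s,0,0,0,z)$, with $z\le\frac12$ and $s=(1-z)/\chi$. Put $\bar s=s-\delta/\chi\ge0$. The sweep makes the following transfers.

| Transfer | New point | Donor's price | Receiver's price |
|---|---|---|---|
| $1\to2$ | $(0,s,0,0,z)$ | $(2\gamma-2\tau s)/\chi$ | $(\gamma+s+2\tau s)/\chi$ |
| $2\to3$ | $(0,0,s,0,z)$ | $(\gamma-2\tau s)/\chi$ | $(s+2\tau s)/\chi$ |
| $3\to4$ | $(0,0,\bar s,\delta,z)$ | $\ge-2\tau\delta$ | $\le\delta+2\tau\delta-1$ |
| $3\to1$ | $(\bar s,0,0,\delta,z)$ | $(3\gamma-2\tau\bar s)/\chi$ | $(2\gamma+\bar s+2\tau\bar s)/\chi$ |
| $4\to5$ | $(\bar s,0,0,0,z+\delta)$ | $-2-2\tau\delta$ | $z+\delta+2\tau\delta-4$ |

In each row the donor's price is at least the receiver's, because $(1+4\tau)s\le\gamma$ and $(1+4\tau)\delta\le\frac12$. In each row the donor is emptied or the receiver is filled.

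Each of the other five steps pairs an empty variable whose partial derivative is nonnegative with a variable whose partial derivative is negative. These steps change nothing. Thus each sweep increases $x_5$ by exactly $\delta$, and $x_5\le\frac12$ for $\lfloor1/(2\delta)\rfloor$ sweeps. □

For fixed rational $\tau,\eta$ and integer $\chi$, the number of sweeps is exponential in the bit length of the data. For $\tau>0$, the lexicographic order reaches any fixed accuracy on the same problems in a number of iterations independent of $\chi$, by (10).

*Remark 1* Rescaling the proximal term does not remove the dependence on $\chi$. Replace it by $\sum_i\tau_i(x_i-x_i^k)^2$, where the weights $\tau_i\ge0$ depend only on $a$, and put $\tau=\max_i\tau_i$. The inequalities between prices in the table remain valid. If $(1+4\tau)^2\le\chi/12$, Proposition 7 with $\eta=\frac12$ gives $\Omega(\sqrt\chi)$ sweeps.

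Otherwise $\tau=\Omega(\sqrt\chi)$. Choose $i$ with $\tau_i=\tau$ and $h\ne i$ with $a_h=a_i$. Minimize $\frac12\|x-e_i+e_h\|^2$ subject to $a'x=0$, starting from $x^0=0$. The descent condition gives $\tau\sum_k(x_i^{k+1}-x_i^k)^2\le1$. So at least $\tau/4$ steps are needed to come within distance $\frac12$ of the solution.

**Sharpness of the general bound** Let $\tau,G,\Delta>0$ and $0<\varepsilon\le\frac14\min\{G,\Delta\}$. Put

$$s=\frac{2\varepsilon}{G\chi},\qquad T=\Big\lfloor\frac{\Delta}{12000\,\tau s^2}\Big\rfloor,$$

and take $\chi\ge1$ so large that $128\tau s\le G$ and $T\ge1$. Let $a=(\chi,\chi,\chi,1,1,1)'$, $x^0=(s,0,0,0,46sT,0)'$ and $b=a'x^0$. Consider

$$\begin{aligned}\min\ \ &\tfrac\tau2(x_3+x_4)^2+\tau s(10x_1+5x_2+56x_4+128x_5)-G(x_4+x_5+x_6)\\ &a'x=b,\quad x\ge0,\quad x_1,x_2,x_3\le s,\quad x_4\le14s,\end{aligned}\tag{21}$$

with the cyclic order

$$\begin{gathered}(1,2),(2,3),(1,4),(1,5),(1,6),(2,4),(2,5),(2,6),\\(4,5),(1,3),(3,4),(3,5),(3,6),(4,6),(5,6).\end{gathered}\tag{22}$$

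**Proposition 8** *The convex quadratic program (21) has constants $(2\tau,G,\Delta)$, and DAM with the order (22) satisfies*

$$k_\varepsilon>15T\ge\frac{\chi^2G^2\Delta}{6400\,\tau\varepsilon^2}.$$

*If also $\chi G\ge4\tau$, this matches (9) up to an absolute constant.*

*Proof* The Hessian has norm $2\tau$. On $\mathcal F$, the first three partial derivatives lie in $[0,15\tau s]$ and the last three lie in $[-G,0]$. The first two terms of $f$ are nonnegative on $\mathcal F$, and $x_4+x_5+x_6\le b$. Hence

$$f(x^0)-\inf_{\mathcal F}f\le(10+5888T)\tau s^2+G\chi s\le\Delta/2+2\varepsilon\le\Delta .$$

Suppose that a sweep starts with $(x_1,\dots,x_4)=(s,0,0,0)$ and $x_5\ge46s$. It makes the transfers below. The last two columns show $a_i\pi_i^k/(\tau s)$, omitting the common term $-G$ for $i\ge4$. In each row the two indices have the same coefficient.

| Transfer | Change in the variables | Donor | Receiver |
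|---|---|---|---|
| $1\to2$ | $s$ | 8 | 7 |
| $2\to3$ | $s$ | 3 | 3 |
| $5\to4$ | $14s$ | 100 | 99 |
| $3\to1$ | $s$ | 12 | 12 |
| $4\to6$ | $14s$ | 28 | 28 |
| $5\to6$ | $32s$ | 64 | 64 |

In the two rows with unequal prices the receiver is full. Each remaining step pairs an empty index in $\{1,2,3\}$ with an index in $\{4,5,6\}$. By the signs of the partial derivatives, it changes nothing.

The sweep thus restores $x_1,\dots,x_4$ and lowers $x_5$ by $46s$, so the pattern lasts for $T$ sweeps. Throughout, some $r\le3$ has $x_r=s$. The step $d=-se_r+\chi se_6$ is feasible, and $\|d\|_1\le4\varepsilon/G\le1$. Therefore $\psi(x^k)\ge G\chi s=2\varepsilon$ for $k\le15T$.

The stated lower bound follows from $\lfloor t\rfloor\ge t/2$ for $t\ge1$. If $\chi G\ge4\tau$, the right side of (9), with $q=2$ and $M=15$, is at most $4050\,\chi^2G^2\Delta/(\tau\varepsilon^2)$. □

*Remark 2* Both examples extend to almost every cyclic order as $n\to\infty$. Suppose that an order induces (20) on five of the indices, or (22) on six. Give every other variable $x_r$ coefficient $1$, lower bound $0$ and starting value $0$. Add the term $\frac12x_r^2+4x_r$ to (19), or $Gx_r$ to (21). These variables are empty and have the highest prices, so steps involving them change nothing, and the lower bounds on the number of sweeps persist.

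Disjoint groups of six indices have independent induced orders. A uniformly random order therefore contains (22) with probability at least $1-(1-1/15!)^{\lfloor n/6\rfloor}$, and the same argument applies to (20). Hence the exponent 2 of $\chi$ in (9) is exact for a fraction of the cyclic orders that tends to one.

## 5 Conclusion

For $\tau>0$, visiting all pairs at bounded intervals gives DAM a complexity bound of order $\chi^2$, and this order cannot be improved in general. A bound independent of the constraint vector exists exactly under the capture condition. For periodic schedules, that condition can be checked by running the recursion (5) for $n-1$ periods. It costs little to satisfy, since the lexicographic and modulus orders both do.

The lower bounds require unequal coefficients. They do not apply to the standard dual problem of support vector classification, where $\chi=1$ and (9) covers every schedule satisfying the covering condition. For a given schedule that covers but does not capture, our results place the worst-case growth between $\chi$ and $\chi^2$. We have not determined the exact exponent for each such schedule.

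## Appendix

*Proof of Proposition 1* Every window of length $nP$ contains $n-1$ consecutive complete periods. So if the first $(n-1)P$ working sets capture for every $j$, the capture condition holds with $H=nP$.

Otherwise some evader survives $n-1$ periods. Its $n$ positions at times $0,P,\dots,(n-1)P$ lie in a set of $n-1$ indices, so two of them coincide. Repeating the segment between those two times gives an evader that starts at time $0$ and survives forever. □

*Proof of Proposition 2* (i) Fix $j$, and call the list $(h,h+1),\dots,(h,n)$ row $h$. A window of length $3N$ contains two consecutive complete sweeps. In the first, row $j$ removes all indices larger than $j$ from $C_k$, and the later rows involve only those indices. So $C_k\subseteq\{1,\dots,j-1\}$ when the second sweep begins.

Suppose that $C_k\subseteq\{h,\dots,j-1\}$ at the start of a row $h<j$. The pairs before $(h,j)$ preserve this inclusion, and $(h,j)$ removes $h$. The remaining pairs of the row do not meet $C_k$. By induction, $C_k$ is empty after row $j-1$.

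(ii) Call the pairs with sum $r$ modulo $n$ round $r$. Subtract $j$ from all indices and $2j$ from all round numbers, modulo $n$, so that $j=0$. A window of length $2N$ contains rounds $1,\dots,n-1$ consecutively. In round $r$, index $0$ is paired with $r$, and the indices $1,\dots,r-1$ are paired only among themselves. By induction, $C_k$ is disjoint from $\{1,\dots,r\}$ after round $r$. It is therefore empty after round $n-1$. □

*Proof of Proposition 3* (i) Fix any $j$. We show that $|C_k|\ge q$ at the start of every round. Initially $|C_0|=n-1\ge q$. The block containing $j$ holds at most $q-1$ members of $C_k$, so some other block meets $C_k$. All $q$ members of that block belong to $C_k$ at the end of the round.

(ii) Take $j=4$. The evader moves from 2 to 3 at $\{1,2,3\}$ and back to 2 at $\{2,3,5\}$. It is at 3 during $\{1,4,5\}$ and $\{2,4,6\}$, and at 2 during $\{3,4,6\}$. So it is never caught.

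(iii) Choose the order uniformly at random, and fix four indices. With probability $3!\,2^3/6!=1/15$, the order induced on their six pairs consists of three consecutive perfect matchings. In that case, by (i), an evader survives forever within these four indices.

These events are independent for quadruples that have no pair in common. Each quadruple shares a pair with at most $6\binom{n-2}2$ quadruples, including itself. A greedy choice therefore gives at least $\binom n4\big/\big(6\binom{n-2}2\big)=N/36$ quadruples with no common pairs. The capture condition holds with probability at most $(14/15)^{N/36}$. □

## References

1. Afriat, S.N.: The construction of utility functions from expenditure data. Int. Econ. Rev. **8**, 67–77 (1967)
2. Conn, A.R., Gould, N.I.M., Toint, Ph.L.: Trust-Region Methods. SIAM, Philadelphia (2000)
3. Cristofari, A.: An almost cyclic 2-coordinate descent method for singly linearly constrained problems. Comput. Optim. Appl. **73**, 411–452 (2019)
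4. Dadush, D., Koh, Z.K., Natura, B., Végh, L.A.: On circuit diameter bounds via circuit imbalances. Math. Program. **206**, 631–662 (2024)
5. Forsythe, G.E., Henrici, P.: The cyclic Jacobi method for computing the principal values of a complex matrix. Trans. Am. Math. Soc. **94**, 1–23 (1960)
6. Gladin, E., Ibodova, E.: Boundary geometry and global rates of cyclic coordinate descent for SVM duals. arXiv:2609.39240
7. Lee, J., Yun, S.: Linear convergence and cycle complexity of safeguarded almost cyclic two-coordinate descent under quadratic growth. arXiv:2612.43460
8. Lucidi, S., Palagi, L., Risi, A., Sciandrone, M.: A convergent decomposition algorithm for support vector machines. Comput. Optim. Appl. **38**, 217–234 (2007)
9. Luk, F.T., Park, H.: On parallel Jacobi orderings. SIAM J. Sci. Stat. Comput. **10**, 18–26 (1989)
10. Parsons, T.D.: Pursuit-evasion in a graph. In: Theory and Applications of Graphs. Lecture Notes in Mathematics, vol. 642, pp. 426–441. Springer, Berlin (1978)
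11. Patrascu, A., Necoara, I.: Efficient random coordinate descent algorithms for large-scale structured nonconvex optimization. J. Glob. Optim. **61**, 19–46 (2015)
12. Ramesh, A.V., Mishkin, A., Schmidt, M., Zhou, Y., Lavington, J.W., She, J.: Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169
13. Tseng, P., Yun, S.: Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization. J. Optim. Theory Appl. **140**, 513–535 (2009)
14. Sun, R., Ye, Y.: Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. Math. Program. **185**, 487–520 (2021)
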